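# When Supervisory Control of Networked Systems with Time-Varying Delays Needs No Dwell-Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demirel, Briat and Johansson gave linear matrix inequalities (LMIs) under which a supervisory state feedback is exponentially stable, provided that the delay mode switches slowly on average. This paper removes that proviso by retuning the gains. For any linear plant, their LMIs for the highest-delay mode alone yield explicit gains that attain the full certified decay rate for every measurable delay within the given bounds. The delay partition is kept if its last interval is the longest, and is refined otherwise. For controllable single-input plants with real poles satisfying a trace condition, we determine the best rate of memoryless supervisors and show that a dwell-time does not improve it. For one oscillatory plant, we prove that a dwell-time does improve it. Finally, a timer and finitely many additional gains extend any average dwell-time guarantee to all measurable delays, with an arbitrarily small loss of rate.

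## 1. Introduction

When a feedback loop is closed over a shared network, the age of the data reaching the controller changes with the traffic. Time stamps reveal this age, so the gain can be adapted to it. A simple way to do so is to divide the range of the delay into intervals and let a supervisor select one gain for each interval [1, 2, 3].

Demirel, Briat and Johansson [1, Theorem 2.3] analyzed this structure with one Lyapunov–Krasovskii functional per mode. Their LMIs certify a decay rate $\alpha$ in each mode and a factor $\mu>1$ between the functionals. Stability then follows under an average dwell-time condition [4]. The switching, however, is produced by the network, and a delay that hovers around a threshold can violate any such condition.

Dwell-time analysis of switched delay systems also appears in [5]. Later work has supplied sharper integral inequalities [6] and converse Lyapunov theorems [7, 8]. These results concern the certification of a given loop, for which slow switching may be indispensable. On the design side, gains that depend continuously on the delay tolerate fast variations under a sufficient integral condition [9]; see also [10]. Optimal rates for real-rooted plants with a constant delay are studied in [11]. Act-and-wait gains [12] can handle known fast-varying delays by depending explicitly on time [13, Remark 7].

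In this paper, we ask when the design needs a dwell-time at all. We obtain four answers.

* Under the LMIs of [1], it never does (Theorem 2.3, our main result). The inequalities of one mode, without coupling constraints, give the rate $\alpha$ under arbitrary switching. The gains are changed by an explicit formula, and the partition may have to be refined. Proposition 2.4 treats two general classes of functionals without augmented states.
* For controllable single-input plants with real poles and a trace condition, the optimal rate is the same with and without a dwell-time (Theorem 2.7). For these plants, no stability criterion can certify a faster memoryless supervisor. The proof joins the methods of [9] and [11].
* There is an oscillator for which the two optimal rates differ (Theorem 2.8). The main result therefore does not follow from stability of the individual modes.
* With a timer and finitely many extra gains, a guarantee obtained by any method under an average dwell-time extends to all measurable delays at any smaller rate. The control is unchanged for the delays originally covered (Theorem 3.1).

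Section 2.1 states the model and recalls the conditions of [1]. Section 2.2 proves the main theorem, and Sections 2.3 and 2.4 study optimal rates. Section 3 introduces the timer. Section 4 contains examples, and Section 5 concludes.

*Notation:* The Euclidean norm is $|\cdot|$, and $|x|_P^2=x^\top Px$. We write $x_t(\theta)=x(t+\theta)$ for $\theta\in[-h,0]$, with supremum norm $\|x_t\|$. Further, $D=d/ds$, $j=\sqrt{-1}$, and $r(\cdot)$ is the spectral radius. Constants $C$ do not depend on the delay signal or the initial function.

## 2. Memoryless Supervisors

### 2.1. System Modeling

The plant is $\dot x=Ax+Bu$, with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The delay is a measurable function $\tau:\mathbb R_{\ge0}\to[h_1,h]$.

A *memoryless supervisor* consists of a partition $0\le h_1<\dots<h_{M+1}=h$ and gains $K_1,\dots,K_M$. Put $\delta_i=h_{i+1}-h_i$. The mode is $\sigma(t)=i$ when $\tau(t)\in[h_i,h_{i+1})$, and the value $h$ is assigned to mode $M$. The closed loop is
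$$\dot x(t)=Ax(t)+BK_{\sigma(t)}x(t-\tau(t)),\qquad x_0\in\mathcal C([-h,0],\mathbb R^n).\tag{1}$$
For bounded gains, Gronwall's inequality gives
$$|\dot x(t)|\le C\|x_t\|,\qquad \|x_t\|\le e^{C(t-s)}\|x_s\|\qquad(t\ge s\ge0).\tag{2}$$

**Definition 2.1.** A loop has *rate* $\beta\in\mathbb R$ over a class of delays if there is $\gamma$ such that $\|x_t\|\le\gamma e^{-\beta t}\|x_0\|$ for all $t\ge0$, all $x_0$, and all delays in the class.

**Definition 2.2** (cf. [4]). The class $\mathcal S[\tau_a,N_0]$ consists of the delays whose mode signal is piecewise constant, with at most $N_0+(t-s)/\tau_a$ jumps in every interval $(s,t)$.

We compare two numbers:

* $\alpha_{\rm arb}$ is the supremum of the rates attained by memoryless supervisors over all measurable delays;
* $\alpha_{\rm dw}$ is the supremum of the rates that they attain over $\mathcal S[\tau_a,N_0]$ for some finite $\tau_a$ and every $N_0$.

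Clearly $\alpha_{\rm arb}\le\alpha_{\rm dw}$.

To recall the conditions of [1], fix $\alpha>0$ and a mode $i$. With $f=(A+\alpha I)x+\varrho BK_iw_i$, define a quadratic form in $x,y_1,\dots,y_{M+1},w_1,\dots,w_M$ by
$$\begin{aligned}\mathcal F_i=2x^\top Pf+\sum_{k=1}^M\Big(&|x|^2_{Q_k+R_k}-|y_k|^2_{Q_k}-|y_{k+1}|^2_{R_k}+|f|^2_{h_k^2S_k+\delta_k^2T_k}\\&-|x-y_k|^2_{S_k}-\Big|\begin{bmatrix}y_k-w_k\\w_k-y_{k+1}\end{bmatrix}\Big|^2_{\Omega_k}\Big),\qquad \Omega_k=\begin{bmatrix}T_k&Z_k\\Z_k^\top&T_k\end{bmatrix}.\end{aligned}$$

> $(\mathrm L_i)$ There are $P,Q_k,R_k,S_k,T_k>0$ and $Z_k$ with $\Omega_k\ge0$ such that $\mathcal F_i$ is negative definite for $\varrho\in\{e^{\alpha h_i},e^{\alpha h_{i+1}}\}$.

For $M=2$, these are the LMIs (6)–(8) of [1] after Schur complements. Theorem 2.3 of [1] assumes $(\mathrm L_i)$ for every mode, with corresponding positive definite matrices of different modes comparable within a factor $\mu>1$.

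The functionals in its proof are quadratic in $e^{\alpha t}x$, do not increase between switches, and grow by at most the factor $\mu$ at a switch. They therefore give the rate
$$\alpha-\frac{\ln\mu}{2\tau_a}\tag{3}$$
over $\mathcal S[\tau_a,N_0]$. Hence $\alpha_{\rm dw}\ge\alpha$.

### 2.2. Exponential Stability Analysis Using a Single Lyapunov–Krasovskii Functional

We now show that $(\mathrm L_M)$ alone implies $\alpha_{\rm arb}\ge\alpha$. The terms with $Q_k$ and $R_k$ are tied to fixed delay values, and the key step is to absorb them into the gain.

**Theorem 2.3.** *Suppose that $(\mathrm L_M)$ holds for some $\alpha>0$. From its matrices, define*
$$S=\frac1{h^2}\sum_{k=1}^M(h_k^2S_k+\delta_k^2T_k),\qquad Q=\frac1h\sum_{k=1}^M(h_kQ_k+h_{k+1}R_k),\qquad \hat K=K_M(Q+S)^{-1}S.$$
*Let $0\le\eta_1<\dots<\eta_{N+1}=h$ be any partition with intervals of length at most $\delta$, and let $0<\beta\le\alpha$ satisfy*
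$$\beta\delta\le\alpha\delta_M+(\alpha-\beta)^2h^2.\tag{4}$$
*Then the memoryless supervisor with this partition and the gains*
$$\hat K_l=e^{\alpha h-\beta\eta_{l+1}}\hat K,\qquad l=1,\dots,N,$$
*has rate $\beta$ over all measurable delays with values in $[\eta_1,h]$. In particular, under arbitrary switching in $[h_1,h]$:*

1. *the rate $\alpha$ is attained on the original partition if $\delta_M=\max_i\delta_i$;*
2. *the rate $\alpha$ is always attained with $\lceil(h-h_1)/\delta_M\rceil$ modes;*
3. *the rate $\alpha\delta_M/(h-h_1)$ is attained by a single gain.*

**Proof.** *Step 1: affine histories.* Given $x,z\in\mathbb R^n$, substitute
$$y_k=\Big(1-\frac{h_k}h\Big)x+\frac{h_k}hz,\qquad w_k=y_{k+1}$$
in $\mathcal F_M$. Then $w_M=z$, and
$$x-y_k=\frac{h_k}h(x-z),\qquad y_k-w_k=\frac{\delta_k}h(x-z),\qquad w_k-y_{k+1}=0.$$
By convexity, $|x|_W^2-|y_k|_W^2\ge(h_k/h)(|x|_W^2-|z|_W^2)$ for every $W\ge0$. Thus $\mathcal F_M\le0$ implies
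$$2x^\top Pf+h^2|f|_S^2+|x|_Q^2-|z|_Q^2-|x-z|_S^2\le0,\qquad f=(A+\alpha I)x+\varrho BK_Mz.\tag{5}$$
The left side is convex in $\varrho$, so (5) holds for all $\varrho\in[e^{\alpha h_M},e^{\alpha h}]$.

*Step 2: elimination of $Q$.* Put $\Lambda=(Q+S)^{-1}S$ and $G=S(Q+S)^{-1}S$. Then
$$G=S\Lambda=\Lambda^\top(Q+S)\Lambda\le S,\qquad Q-S+G=Q(Q+S)^{-1}Q\ge0.$$
Expanding the squares gives
$$|x|_Q^2-|\Lambda w|_Q^2-|x-\Lambda w|_S^2=x^\top(Q-S+G)x-|x-w|_G^2\ge-|x-w|_S^2.$$
Taking $z=\Lambda w$ in (5), we obtain, for all $x,w$ and the same values of $\varrho$,
$$2x^\top Pf+h^2|f|_S^2\le|x-w|_S^2,\qquad f=(A+\alpha I)x+\varrho B\hat Kw.\tag{6}$$

*Step 3: trading rate for gain margin.* Let $\varrho\in[e^{\alpha h-\beta\delta},e^{\alpha h}]$. Put $\varrho'=\max\{\varrho,e^{\alpha h_M}\}$ and $c=\varrho/\varrho'\in(0,1]$. By (4),
$$1-c\le-\ln c\le\max\{0,\beta\delta-\alpha\delta_M\}\le(\alpha-\beta)^2h^2.$$
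Define $f_\beta=(A+\beta I)x+\varrho B\hat Kw$ and $P_\beta=P+(\alpha-\beta)h^2S>0$. Apply (6) with $(\varrho',cw)$ in place of $(\varrho,w)$, so that $f=f_\beta+(\alpha-\beta)x$. After discarding the term $2(\alpha-\beta)|x|_P^2\ge0$, we find
$$2x^\top P_\beta f_\beta+h^2|f_\beta|_S^2+(\alpha-\beta)^2h^2|x|_S^2\le|x-cw|_S^2\le c|x-w|_S^2+(1-c)|x|_S^2.$$
Consequently,
$$2x^\top P_\beta f_\beta+h^2|f_\beta|_S^2\le|x-w|_S^2.\tag{7}$$

*Step 4: a common functional.* In mode $l$, the function $\xi=e^{\beta t}x$ satisfies
$$\dot\xi(t)=(A+\beta I)\xi(t)+\varrho(t)B\hat K\xi(t-\tau(t)),$$
where $\varrho(t)=e^{\alpha h-\beta(\eta_{l+1}-\tau(t))}\in[e^{\alpha h-\beta\delta},e^{\alpha h}]$. For $t\ge h$, take the standard functional for fast-varying delays [14],
$$V(t)=|\xi(t)|_{P_\beta}^2+h\int_0^h\int_{t-s}^t|\dot\xi(\theta)|_S^2\,d\theta\,ds.$$
Jensen's inequality gives $h\int_{t-h}^t|\dot\xi|_S^2\ge|\xi(t)-\xi(t-\tau(t))|_S^2$. Hence, almost everywhere,
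$$\dot V\le2\xi^\top P_\beta\dot\xi+h^2|\dot\xi|_S^2-|\xi(t)-\xi(t-\tau(t))|_S^2\le0$$
by (7). Since (2) gives $V(h)\le C\|x_0\|^2$ and bounds the solution on $[0,h]$, the loop has rate $\beta$. The three special cases follow directly from (4). $\square$

**Remark 1.** Only two of the $2M$ large LMIs of [1] are used, and none of the coupling constraints. One may also solve (5) directly. For a given $K_M$, this takes two LMIs of size $3n$ in $P,Q,S$, whatever the number of modes. A suitable $K_M$ can be sought from the last mode of the synthesis LMIs in [1, Theorem 2.5]. The estimate is pathwise, so it also holds for Markovian delays with arbitrary transition rates.

The argument is not confined to the integral inequalities used in [1]. Let $\alpha>0$, $\nu\in\{0,\alpha\}$, $a=\alpha-\nu$ and $\xi=e^{\nu t}x$, and consider
$$V=|\xi(t)|_P^2+\int_0^h\int_{t-s}^te^{2a(\theta-t)}|\xi(\theta)|^2_{d\mathbf Q(s)}\,d\theta+\int_0^h\int_{t-s}^te^{2a(\theta-t)}|\dot\xi(\theta)|^2_{\mathbf S(s)}\,d\theta\,ds.$$
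Here $P>0$, $\mathbf Q$ is a finite positive semidefinite matrix measure, and $\mathbf S\ge0$ is integrable with $\int_0^h\mathbf S>0$. The choice $\nu=\alpha$ contains the functionals of [1], and $\nu=0$ gives the usual exponentially weighted ones.

For a gain $K$ and the constant delay $h$, we have $\dot V+2aV=\mathcal D(\xi_t)$, where
$$\begin{aligned}\mathcal D(\phi)={}&2\phi(0)^\top P\big(f+a\phi(0)\big)+\int_0^h\big(|\phi(0)|^2_{d\mathbf Q(s)}-e^{-2as}|\phi(-s)|^2_{d\mathbf Q(s)}\big)\\&+\int_0^h\big(|f|^2_{\mathbf S(s)}-e^{-2as}|\dot\phi(-s)|^2_{\mathbf S(s)}\big)ds\end{aligned}$$
and $f=(A+\nu I)\phi(0)+e^{\nu h}BK\phi(-h)$.

**Proposition 2.4.** *If $\mathcal D(\phi)\le0$ for every smooth $\phi$, then $\alpha_{\rm arb}\ge\alpha$. If in addition $\nu=0$, a single gain has rate $\alpha$ over all measurable delays in $[0,h]$.*

**Proof.** Put $\ell=\int_0^he^{a\theta}d\theta$ and $\lambda_s=\ell^{-1}\int_0^se^{a\theta}d\theta$. Insert $\phi(-s)=(1-\lambda_s)x+\lambda_sz$, for which $\dot\phi(-s)=e^{as}(x-z)/\ell$. Convexity and $e^{-2as}\le1$ give
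$$2x^\top P(f+ax)+\ell^2|f|_S^2+|x|_Q^2-|z|_Q^2-|x-z|_S^2\le0,$$
with $S=\ell^{-2}\int_0^h\mathbf S$ and $Q=\int_0^h\lambda_se^{-2as}d\mathbf Q(s)\ge0$.

If $\nu=\alpha$, this is (5) at $\varrho=e^{\alpha h}$. Steps 2–4 apply with $h_M$ replaced by $h$ and $\delta_M$ by $0$. By (4), every $\beta\in(0,\alpha)$ is attained on a fine enough partition.

If $\nu=0$, Step 2 removes the $Q$-terms when $K$ is replaced by $K(Q+S)^{-1}S$. For this gain, take
$$W=|x(t)|_P^2+\ell\int_0^he^{\alpha s}\int_{t-s}^te^{2\alpha(\theta-t)}|\dot x(\theta)|_S^2\,d\theta\,ds.$$
The Cauchy–Schwarz inequality gives $|x(t)-x(t-\tau(t))|_S^2\le\ell\int_0^he^{-\alpha s}|\dot x(t-s)|_S^2ds$. Hence $\dot W+2\alpha W\le0$ for almost all $t\ge h$. $\square$

This covers every condition obtained by bounding $\mathcal D$ from above, however sharp the integral inequality. It does not cover functionals with augmented states.

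### 2.3. State-Feedback Controller Design for Plants with Real Poles

We next compute $\alpha_{\rm arb}$ for a class of plants. The upper bound rests on an inequality of Hermite–Biehler type. The resulting principle, that differentiation preserves stability, is also used in [11].

**Lemma 2.5.** *Let $f(s)=p(s)e^{sh}+q(s)$, where $h>0$ and $p,q$ are real polynomials with $\deg q<\deg p$. If $f$ has no zero in $\operatorname{Re}s\ge c$, then $\operatorname{Re}(f'/f)\ge h/2$ there. In particular, $f'$, which has the same form, has no zero there.*

**Proof.** Shift to $c=0$ and put $\Delta=p+qe^{-sh}$. The function $\Theta(s)=e^{-sh}\Delta(-s)/\Delta(s)$ is bounded and analytic in the closed right half-plane, with modulus one on the imaginary axis. By the Phragmén–Lindelöf principle, $|\Theta|\le1$. On the axis, it follows that
$$0\ge\operatorname{Re}(\Theta'/\Theta)=-h-2\operatorname{Re}(\Delta'/\Delta).$$
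Since $\Delta'/\Delta$ is bounded and analytic, $\operatorname{Re}(\Delta'/\Delta)\ge-h/2$ throughout the half-plane. Finally, $f'/f=h+\Delta'/\Delta$. $\square$

For the lower bound, we quantize the controller of Cacace, Germani and Manes [9].

**Lemma 2.6.** *Let $A_c=A+BK$ and $g(t)=-Ke^{A_ct}B$. Suppose that $A_c+\beta I$ is Hurwitz and*
$$\vartheta:=\int_0^he^{\beta t}\|g(t)\|\,dt<1.$$
*On every sufficiently fine partition, the gains $K_i=Ke^{A_ch_i}$ give rate $\beta$ over all measurable delays.*

**Proof.** With $v=u-Kx$, we have $\dot x=A_cx+Bv$. For $t\ge h$, variation of constants gives
$$v(t)=\big(K_{\sigma(t)}-Ke^{A_c\tau(t)}\big)x(t-\tau(t))+\int_0^{\tau(t)}g(s)v(t-s)\,ds.$$
Let $X$ and $Y$ be the suprema of $e^{\beta t}|x(t)|$ and $e^{\beta t}|v(t)|$ on $[0,T]$. Uniformly in $T$,
$$X\le C\|x_0\|+CY,\qquad Y\le C\|x_0\|+\epsilon X+\vartheta Y.$$
Here $C$ is independent of the partition, and $\epsilon$ tends to zero with its mesh. The claim follows once $C\epsilon+\vartheta<1$. $\square$

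**Theorem 2.7.** *Let $m=1$, let $(A,B)$ be controllable, and let $p(s)=\det(sI-A)$ have only real roots. Denote by $s_h$ the largest root of $(h+D)^np$. Then $\alpha_{\rm dw}\le-s_h$. If moreover $s_h\le\operatorname{tr}A/n$, then*
$$\alpha_{\rm arb}=\alpha_{\rm dw}=-s_h.$$

**Proof.** We begin with an interlacing argument, as in [11]. Let $\psi$ be a real-rooted polynomial with roots $\rho_1(\psi)\ge\rho_2(\psi)\ge\cdots$, where $\rho_2=-\infty$ in degree one. The function $\psi'/\psi$ decreases on each interval of its domain. Therefore $(t+D)\psi$ is real-rooted for $t>0$, and its largest root lies in $[\rho_2(\psi),\rho_1(\psi)]$ and is nondecreasing in $t$. Changing one factor at a time shows that $\rho_1((t+D)^kp)$ is nondecreasing in $t$ for every $k$.

The constant delay $h$ belongs to every class $\mathcal S[\tau_a,N_0]$. If rate $\beta$ is attained for it, some $f=pe^{sh}+q$ with $\deg q<n$ has no zero in $\operatorname{Re}s>-\beta$. By Lemma 2.5, neither has $f^{(n)}=e^{sh}(h+D)^np$. Thus $\beta\le-s_h$.

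Now assume $s_h\le\operatorname{tr}A/n$, and choose $K$ with $\det(sI-A_c)=(s-s_h)^n$. The Laplace transform of $g$ is $1-p(s)/(s-s_h)^n$. With $\psi_t=(t+D)^{n-1}p$, this gives
$$e^{-s_ht}g(t)=-\frac{\psi_t(s_h)}{(n-1)!},\qquad\int_0^he^{-s_ht}g(t)\,dt=1-\frac{((h+D)^np)(s_h)}{n!}=1.$$
As $t\downarrow0$, a root of $\psi_t$ tends to the root $\operatorname{tr}A/n$ of $D^{n-1}p$. By monotonicity, for $0<t\le h$,
$$\rho_2(\psi_t)\le\rho_1\big((t+D)\psi_t\big)\le s_h\le\operatorname{tr}A/n\le\rho_1(\psi_t).$$
The leading coefficient of $\psi_t$ is positive, so $\psi_t(s_h)\le0$. Hence $g\ge0$ on $[0,h]$, and Lemma 2.6 applies to every $\beta<-s_h$. $\square$

**Remark 2.** If in addition $\operatorname{tr}A\ge0$, then $s_h<0$ implies the trace condition. Such a plant is exponentially stabilizable by a memoryless supervisor under arbitrary switching if and only if $s_h<0$.

### 2.4. A Plant That Benefits from a Dwell-Time

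The equality $\alpha_{\rm arb}=\alpha_{\rm dw}$ fails in general. Our example is an undamped oscillator, with poles $\pm j\sqrt{\pi^2-1}$.

**Theorem 2.8.** *Let $h=1$ and $A=A_0-I$, where*
$$A_0=\begin{bmatrix}0&1\\-\pi^2&2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
*For every $h_1<1$ sufficiently close to $1$, we have $\alpha_{\rm arb}<\alpha_{\rm dw}=1$.*

**Proof.** For $\xi=e^tx$, the loop is $\dot\xi=A_0\xi+BL\xi(t-\tau)$ with $L=e^\tau K_\sigma$. A constant pair $(L,\tau)$ has the characteristic function $s^2-2s+\pi^2-L(1,s)^\top e^{-s\tau}$. Call the pair *admissible* if this function has no zero in $\operatorname{Re}s>0$.

Put $K=[0\ \ {-2}]$, $A_c=A_0+BK$ and $L_\tau=Ke^{A_c\tau}$, so that $L_1=-K$. The characteristic function of $(L_\tau,\tau)$ is $(s^2+\pi^2)\chi_\tau(s)$, where
$$\chi_\tau(s)=1-\int_0^\tau2\cos(\pi t)e^{-st}\,dt.$$

*Step 1: constant delays.* The pair $(L_1,1)$ has double roots at $\pm j\pi$. Dominance of such roots is known [15], and can be checked directly here.

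We have $1-\chi_1(s)=2s(1+e^{-s})/(s^2+\pi^2)$. At $s=j\omega$ with $\omega\ne\pm\pi$, this is real only when it is zero. At $\pm j\pi$ it equals one. It also tends to zero at infinity in the closed right half-plane. By the argument principle, $1-\theta(1-\chi_1)$ has no zero in that half-plane for $0\le\theta<1$. By Hurwitz's theorem, the only zeros of $\chi_1$ there are $\pm j\pi$.

Direct integration gives
$$\Gamma:=\chi_1'(j\pi)=\frac12+\frac j{2\pi},\qquad\chi_\tau(j\pi)=2(1-\tau)+O\big((1-\tau)^2\big).$$
For $\tau$ slightly below $1$, the zero $j\pi$ therefore moves by $-2(1-\tau)/\Gamma+O((1-\tau)^2)$, into the left half-plane. The zeros of $\chi_\tau$ in $\operatorname{Re}s\ge-1$ are bounded uniformly in $\tau$. Thus, for $\eta:=h_1$ close to $1$, all pairs $(L_\tau,\tau)$ with $\tau\in[\eta,1]$ are admissible, and
$$\zeta:=-2\chi_\eta(j\pi)/\Gamma\notin\mathbb R.\tag{8}$$

*Step 2: $\alpha_{\rm dw}\ge1$.* Fix $\beta<1$ and $\tau_0\in[\eta,1]$. With the gain $e^{-\tau_0}L_{\tau_0}$ and delay $\tau_0$, the original loop has all its roots in $\operatorname{Re}s\le-1$. A delay with $|\tau(t)-\tau_0|\le\epsilon$ adds a forcing term bounded by $C\epsilon\sup_{[t-2,t]}|x|$ for $t\ge1$, by (2). Variation of constants in the supremum norm with weight $e^{\beta t}$ then gives rate $\beta$ for small $\epsilon$.

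By compactness of $[\eta,1]$, there is a finite partition whose modes all have rate $\beta$, with a common constant $\gamma\ge1$. Over $\mathcal S[\tau_a,N_0]$, the loop has rate $\beta-\ln\gamma/\tau_a$. Hence $\alpha_{\rm dw}\ge1$.

*Step 3: $L_1$ is the only admissible gain at delay one.* If $(L,1)$ is admissible, its characteristic function multiplied by $e^s$ is
$$f(s)=e^s(s^2+\pi^2)\chi_1(s)+as+b,\qquad [b\ \ a]=L_1-L.$$
Lemma 2.5 and continuity give $2\operatorname{Re}(f'\bar f)\ge|f|^2$ at $s=j\pi$. This reads $2ab\ge b^2+\pi^2a^2$, so $a=b=0$. Since $(L_1,1)$ has imaginary roots, it follows that $\alpha_{\rm dw}=1$.

*Step 4: a limiting switched system.* Suppose that $\alpha_{\rm arb}=1$. Take supervisors with rates $1-\epsilon_k$ over all measurable delays, where $1>\epsilon_k\downarrow0$.

Their gains at the delays $\tau\in\{\eta,1\}$ are bounded. Indeed, for the corresponding functions $f=pe^{s\tau}+q$, Lemma 2.5 gives
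$$|f(1)|\le(2/\tau)|f'(1)|\le(2/\tau)^2|f''(1)|,$$
and $f''$ does not depend on the gain. Pass to a convergent subsequence. By Hurwitz's theorem and Step 3, the limit at delay one is $L_1$. Call the limit at delay $\eta$ $\tilde L$.

Let $\mathcal T(t)$ and $\mathcal U(t)$ be the solution operators of $(L_1,1)$ and $(\tilde L,\eta)$ on $\mathcal C([-1,0],\mathbb R^2)$. We repeatedly use the fact that a nonzero eigenvalue of a compact operator persists under small norm perturbations [16, Chapter IV].

For $T\ge1$ and $\varepsilon>0$, the operator $\mathcal T(T)\mathcal U(\varepsilon)$ is compact. It is the norm limit of monodromy operators for the periodic delay that equals $\eta$ for a time $\varepsilon$ and $1$ for a time $T$. Their spectral radii are at most $e^{\epsilon_k(T+\varepsilon)}$. Therefore
$$r\big(\mathcal T(T)\mathcal U(\varepsilon)\big)\le1.\tag{9}$$

*Step 5: coordinates for the critical roots.* Define
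$$\Psi(\phi)=[j\pi\ \ 1]\phi(0)+\int_{-1}^0e^{-j\pi(\theta+1)}L_1\phi(\theta)\,d\theta,\qquad\mathcal E(\phi)=\tilde L\phi(-\eta)-L_1\phi(-1).$$
Along $\dot\xi=A_0\xi+BL_1\xi(t-1)+Bd(t)$, differentiation gives $\frac d{dt}\Psi(\xi_t)=j\pi\Psi(\xi_t)+d(t)$. In particular,
$$\Psi(\mathcal U(\varepsilon)\phi)=e^{j\pi\varepsilon}\Psi(\phi)+\varepsilon\mathcal E(\phi)+o(\varepsilon).\tag{10}$$
Applied to $\phi_s(\theta)=(1,s)^\top e^{s\theta}$, the same differential identity gives $\Psi(\phi_s)=(s+j\pi)\chi_1(s)$. Set
$$\phi^0=\frac{\phi_{j\pi}}{j\pi\Gamma},\qquad\phi^1=\frac{\partial_s\phi_s|_{s=j\pi}}{j\pi\Gamma}.$$
Then $\Psi(\operatorname{Re}(z\phi^0))=0$ and $\Psi(\operatorname{Re}(z\phi^1))=z$ for all $z\in\mathbb C$.

The state space splits into the generalized eigenspace of $\pm j\pi$ and an invariant complement on which $\mathcal T$ decays exponentially [17, Chapter 7]. Since $|\Psi|$ is conserved by $\mathcal T$, it vanishes on that complement. Thus, for a bounded functional $\Psi_0$, as $T\to\infty$,
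$$\mathcal T(T)\phi=\operatorname{Re}\Big[e^{j\pi T}\big(\Psi(\phi)(\phi^1+T\phi^0)+\Psi_0(\phi)\phi^0\big)\Big]+o(1)\|\phi\|.\tag{11}$$

*Step 6: contradiction.* For $|z|=1$, put $\kappa=\Psi(\mathcal U(\varepsilon)\operatorname{Re}(z\phi^0))$. Choose $\theta$ with $e^{j\pi\theta}\kappa=|\kappa|z$, and let $T\to\infty$ through $\theta+2\mathbb N$. By (11), $T^{-1}\mathcal T(T)\mathcal U(\varepsilon)$ converges in norm to a finite-rank operator with eigenvector $\operatorname{Re}(z\phi^0)$ and eigenvalue $|\kappa|$. By (9), $\kappa=0$.

Now (10) gives $\mathcal E(\phi^0)=0$. Since
$$L_\eta\phi_s(-\eta)-L_1\phi_s(-1)=(s^2+\pi^2)\big(\chi_1(s)-\chi_\eta(s)\big),\tag{12}$$
we get $(\tilde L-L_\eta)(1,j\pi)^\top=0$. Both gains are real, so $\tilde L=L_\eta$. Differentiating (12) at $j\pi$ then gives $\mathcal E(\phi^1)=\zeta$.

The plane $E=\{\operatorname{Re}(z\phi^0):z\in\mathbb C\}$ is now invariant under both $\mathcal T$ and $\mathcal U$, so (9) also holds on the quotient by $E$. On that quotient, (11) shows that $\mathcal T(T)\mathcal U(\varepsilon)$ converges in norm along $\theta+2\mathbb N$ to
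$$\phi\mapsto\operatorname{Re}\big[e^{j\pi\theta}\Psi(\mathcal U(\varepsilon)\phi)\phi^1\big].$$
Aligning the phase as before, we conclude that $|\Psi(\mathcal U(\varepsilon)\operatorname{Re}(z\phi^1))|\le1$ for $|z|=1$. However, (10) gives
$$\big|\Psi(\mathcal U(\varepsilon)\operatorname{Re}(z\phi^1))\big|^2=1+2\varepsilon\operatorname{Re}(z)\operatorname{Re}(z\zeta)+o(\varepsilon).$$
By (8), some $z$ with $|z|=1$ makes both real parts positive. This is a contradiction for small $\varepsilon$. $\square$

## 3. Supervisors with a Timer

Theorem 2.3 changes the gains, although a designer may wish to keep them while the network switches slowly. Theorem 2.8 also shows that memoryless retuning cannot preserve every guarantee. A timer addresses both points.

### 3.1. System Model

The control is now $u(t)=F(t)x(t-\tau(t))$. The supervisor selects $F(t)$ from a finite set of constant gains, using a clock and the delay observed up to time $t$. It stores no values of the state or the input. We combine the familiar idea of a fallback controller with act-and-wait feedback [12, 13].

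### 3.2. Exponential Stability Analysis Using a Recovery Phase

**Theorem 3.1.** *Suppose that (1) has rate $\beta_0$ over $\mathcal S[\tau_a,N_0]$, and let $\beta<\beta_0$. There is a supervisor with a timer and finitely many gains such that:*

1. *$F(t)=K_{\sigma(t)}$ for all $t$ whenever the delay belongs to $\mathcal S[\tau_a,N_0]$;*
2. *the loop has rate $\beta$ over all measurable delays in $[h_1,h]$.*

*If $(\mathrm L_M)$ holds with $\alpha>\beta_0$, one may take $\beta=\beta_0$ and use the gains of Theorem 2.3 as the additional gains.*

**Proof.** Let $\gamma$ be the constant in the assumed estimate. We first construct a recovery law, with finitely many gains and a duration $T>0$, such that
$$\|x_T\|\le\gamma^{-1}e^{-\beta T}\|x_0\|\tag{13}$$
for every measurable delay. If $(\mathrm L_M)$ holds with $\alpha>\beta$, Theorem 2.3 provides one for large $T$.

In general, let $yA=\lambda y$ and $yB=0$ for a row vector $y\ne0$. Then $yx(t)=e^{\lambda t}yx(0)$ along (1), so $\operatorname{Re}\lambda\le-\beta_0$. Hence there is $K$ such that $A_c+\beta I$ is Hurwitz, where $A_c=A+BK$. Put
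$$\Phi(t)=e^{At}\quad(0\le t\le h),\qquad\Phi(t)=e^{A_c(t-h)}e^{Ah}\quad(t\ge h).$$
Apply the gain zero for $t<h$, and the gain $K\Phi(t)\Phi(t-\tau(t))^{-1}$ for $t\ge h$. Substitution and uniqueness show that $x(t)=\Phi(t)x(0)$ for every delay. For large $T$, (13) thus holds with an extra factor $1/2$.

Approximate this gain within $\epsilon$ by a step function of $(t,\tau)\in[h,T]\times[h_1,h]$. By Gronwall's inequality, $x_T$ changes by at most $C\epsilon\|x_0\|$. This proves (13) for small $\epsilon$.

The supervisor works in cycles, starting at $t_0=0$. From $t_k$ on, it applies $K_{\sigma(t)}$ as long as $\sigma$ satisfies Definition 2.2 on $[t_k,t]$. Let $t_k'$ be the supremum of these times. If $t_k'$ is finite, it applies the recovery law until $t_{k+1}=t_k'+T$. The first claim is immediate.

For $t<t_k'$, the delay on $[t_k,t]$ extends to a time shift of a member of $\mathcal S[\tau_a,N_0]$. Hence
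$$\|x_t\|\le\gamma e^{-\beta(t-t_k)}\|x_{t_k}\|,$$
and by continuity this also holds at $t_k'$. Together with (13), this gives $\|x_{t_{k+1}}\|\le e^{-\beta(t_{k+1}-t_k)}\|x_{t_k}\|$. Each cycle lasts at least $T$, and (2) bounds the state during recovery. The second claim follows. $\square$

**Remark 3.** Under the hypotheses of [1, Theorem 2.3], take $\beta_0$ from (3). Theorem 3.1 then reproduces the closed loop of [1] on $\mathcal S[\tau_a,N_0]$ and guarantees the same rate for every other measurable delay.

## 4. Numerical Examples

One observation helps in the comparisons. In (6), take $w=0$ and let $x$ be an eigenvector of $A$ for a real eigenvalue $\lambda>-\alpha$. This shows that $(\mathrm L_M)$, for any gains and partition, requires
$$(\lambda+\alpha)h<1.\tag{14}$$

### 4.1. DC Motor

The motor of [1] is $\dot x_1=x_2$, $\dot x_2=-10x_2+0.024u$, with $h_1=0.02$ and $h=0.3$. By (14), the LMIs of [1] cannot certify a rate of $10/3$ or more.

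Here $(h+D)^2p=0.09s^2+2.1s+8$, so $s_h\approx-4.7948$. The trace condition narrowly fails, but Lemma 2.6 still applies. Placing both eigenvalues of $A_c$ at $-4.78$ gives $e^{4.78t}g(t)=24.9516t-0.44$. The integral of its absolute value over $[0,0.3]$ is less than $0.9986$. Hence
$$4.78\le\alpha_{\rm arb}\le\alpha_{\rm dw}\le4.795.$$

Our construction needs a fine partition to approach this rate. For a design with three modes, use the thresholds $(\eta_1,\dots,\eta_4)=(0.02,0.1,0.2,0.3)$ and put $y=10x_1+x_2$. Then $\dot y=0.024u$ and $\dot x_1=-10x_1+y$. With $\alpha=2/(3h)=20/9$, take
$$K_l=-\frac{e^{-\alpha\eta_{l+1}}}{0.024h}\,[10\ \ 1].$$
For the scalar $y$-loop, inequality (6) with $P=h/3$ and $S=1$ becomes
$$-\tfrac19y^2+2(1-\kappa)yw-(1-\kappa^2)w^2\le0,\qquad\kappa\in[e^{-2/9},1].$$
It holds because $(1-\kappa)/(1+\kappa)\le\tanh(1/9)<1/9$. These three gains therefore give the rate $20/9\approx2.22$ for every measurable delay.

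For comparison, [1] reports the rate $1.72$ for a single gain. For three modes it reports $\alpha=2.78$, $\mu=1.4$ and $\tau_a=0.12$, for which (3) is about $1.38$. We have not used these values as certificates. Numerically, the reported high-delay gain has characteristic roots near $-2.38\pm2.87j$ at the delay $0.3$, so $2.78$ appears too large.

### 4.2. Inverted Pendulum

For $\ddot y=\lambda^2y+u$ with $\lambda>0$, we have $\operatorname{tr}A=0$ and $s_h=(\sqrt{2+\lambda^2h^2}-2)/h$. By Remark 2, a memoryless supervisor can exponentially stabilize the plant for all measurable delays in $[0,h]$ if and only if $\lambda h<\sqrt2$. This is the classical limit for a constant delay. By (14), the LMIs of [1] require $\lambda h<1$, however large the dwell-time.

## 5. Conclusion

The LMIs of [1] for the highest-delay mode suffice for supervisory control under arbitrary switching at the full certified rate, after an explicit change of gains and possibly a refinement of the partition. For controllable single-input plants with real poles satisfying the trace condition, even the optimal rate is unaffected by a dwell-time. For an oscillator, slow switching can be strictly beneficial to memoryless supervisors, and a timer recovers the lost rate up to any tolerance.

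We have not determined whether the original partition always suffices when $(\mathrm L_i)$ holds in every mode. The value of $\alpha_{\rm arb}$ for general plants also remains open.

## References

[1] B. Demirel, C. Briat, M. Johansson, Deterministic and stochastic approaches to supervisory control design for networked systems with time-varying communication delays, *Nonlinear Anal. Hybrid Syst.* 10 (2013) 94–110; arXiv:1303.6837.

[2] W.-J. Jiang, E. Fridman, A. Kruszewski, J.-P. Richard, Switching controller for stabilization of linear systems with switched time-varying delays, *Proc. IEEE CDC*, 2009.

[3] A. Kruszewski, W.-J. Jiang, E. Fridman, J.-P. Richard, A. Toguyeni, A switched system approach to exponential stabilization through communication network, *IEEE Trans. Control Syst. Technol.* 20 (2012).

[4] J. P. Hespanha, A. S. Morse, Stability of switched systems with average dwell-time, *Proc. IEEE CDC*, 1999.

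[5] X.-M. Sun, J. Zhao, D. J. Hill, Stability and $L_2$-gain analysis for switched delay systems: a delay-dependent method, *Automatica* 42 (2006).

[6] A. Seuret, F. Gouaisbaut, Hierarchy of LMI conditions for the stability analysis of time-delay systems, *Systems Control Lett.* 81 (2015).

[7] I. Haidar, P. Mason, M. Sigalotti, Converse Lyapunov–Krasovskii theorems for uncertain retarded differential equations, *Automatica* 62 (2015).

[8] M. Della Rossa, A. Tanwani, Converse Lyapunov results for stability of switched systems with average dwell-time, arXiv:2405.03560.

[9] F. Cacace, A. Germani, C. Manes, Exponential stabilization of linear systems with time-varying delayed state feedback via partial spectrum assignment, *Systems Control Lett.* 69 (2014).

[10] B. Zhou, Pseudo-predictor feedback stabilization of linear systems with time-varying input delays, *Automatica* 50 (2014).

[11] T. Balogh, I. Boussaada, T. Insperger, S.-I. Niculescu, Conditions for stabilizability of time-delay systems with real-rooted plant, *Int. J. Robust Nonlinear Control* 32 (2022).

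[12] T. Insperger, Act-and-wait concept for continuous-time control systems with feedback delay, *IEEE Trans. Control Syst. Technol.* 14 (2006).

[13] K.-K. Zhang, E. Fridman, P. Wang, Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays, arXiv:2607.24595.

[14] E. Fridman, *Introduction to Time-Delay Systems*, Birkhäuser, 2014.

[15] G. Mazanti, I. Boussaada, S.-I. Niculescu, T. Vyhlídal, Spectral dominance of complex roots for single-delay linear equations, arXiv:2002.07267.

[16] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[17] J. K. Hale, S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.
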